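# A Two-Sample Test for a Single Pair of Weighted Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample tests for unstructured random graphs in Frobenius norm use at least two graphs from each population, and for binary graphs this is necessary. We ask when edge weights can take the place of the second graph. For exponential families, the answer depends on the additive structure of the weights. Suppose the weight set is finite, contains 0 and has smallest positive element 1, and the mean weights are at most $\delta$. Let $s$ be the smallest weight that is a sum of two positive weights. We prove that the minimax squared Frobenius separation for one pair of graphs on $n$ nodes has order $\min\{n^2\delta^2,n^{2-2/s}\delta\}$. An exact binomial test attains this rate, and it attains the exact asymptotic minimax power when $s>2$ or $\delta\to0$. When the parameters stay away from the boundary, the rate $n$ is attainable if and only if the family fails a Sidon condition. For analytic families on finite weight sets, the rate is always a power of $n$, and the possible exponents are exactly the rationals in $[1,2]$. As an application, rounding Gaussian weights to any finite number of levels makes the problem unsolvable, while three levels suffice for logistic weights.

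## 1. Introduction

Networks are often compared across two conditions, such as a brain network before and after treatment, or a molecular network in two tissues. The edges usually carry weights, and each condition may yield only one network. Deciding whether the two networks have the same distribution is a graph two-sample testing problem with sample size $m=1$.

For binary graphs with independent edges and edge probabilities at most $\delta$, the problem was solved by Ghoshdastidar, Gutzeit, Carpentier and von Luxburg [7, Theorem 4.1]. The smallest detectable squared Frobenius distance has order $\min\{n^2\delta^2,n\delta/m\}$ for $m\ge2$, and the trivial order $n^2\delta^2$ for $m=1$. The tests for other entrywise norms in [4, 5] also need replicates. Existing tests for a single pair measure separation in operator norm [7], or draw their power from low-rank or block structure [9, 12, 14]. For weighted graphs without such structure, Yuan and Wen [16] introduced a model in which each edge distribution is determined by its mean. Their test splits each sample into two halves, so it requires $m\ge2$.

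The binary impossibility result does not extend to all weights. For unit-variance Gaussian weights, $(X-Y)^2-2$ is unbiased for the squared difference of the means. For Poisson weights, so is $(X-Y)^2-X-Y$, as used in [3]. This raises a question about the model of [16] that, to our knowledge, has not been studied: for which weight families does one pair of graphs suffice, and at what rate? We answer it for two broad classes of families. For example, exponential families on $\{0,1,2\}$, $\{0,1,3,4\}$ and $\{0,1,3\}$, with means in a fixed interval $[0,\delta]$, have rates $n$, $n^{3/2}$ and $n^2$.

Several of our tools are classical. Conditioning on sums to remove nuisance parameters is standard for matched pairs and sparse strata [11]. Moment conditions free of incidental parameters are the basis of functional differencing [1], and the special role of logistic errors in panel data is known from [2, 13]. Our lower bounds use mixtures and moment matching, as in [8, 10], and describing a rate by a modulus goes back to [6]. Our contributions are the characterizations, the rates and the sharp constant.

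Section 2 states the problem and the main results. Section 3 gives examples and studies thresholding. All proofs are in Section 4.

## 2. Weighted Graph Two-Sample Hypothesis Test with One Pair

Let $\{Q_\theta:\theta\in\Theta\}$ be a known family of weight distributions, where $\Theta$ is a nondegenerate compact interval. The mean $\mu(\theta)$ is assumed continuous and injective. Index the $N=\binom n2$ node pairs by $e$. We observe two graphs with mutually independent weights
$$X_e\sim Q_{\theta_e},\qquad Y_e\sim Q_{\theta'_e},$$
where all $2N$ parameters are unknown. Put $\mu_{1,e}=\mu(\theta_e)$, $\mu_{2,e}=\mu(\theta_e')$ and
$$\Delta=\sum_e(\mu_{1,e}-\mu_{2,e})^2=\tfrac12\|\mu_1-\mu_2\|_F^2 .$$
We test
$$H_0:\mu_1=\mu_2,\qquad H_1:\Delta>\rho .$$

Fix $0<\alpha<\beta<1$. The minimax power and the minimax separation are
$$\beta_n(\rho)=\sup_\phi\inf_{\Delta>\rho}\mathbb E\phi,\qquad \rho_n=\inf\{\rho\ge0:\beta_n(\rho)\ge\beta\}.$$
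Here $\phi$ ranges over tests with type one error at most $\alpha$ throughout $H_0$, and the power against an empty alternative is 1. As in [7], the problem is called *unsolvable* if $\rho_n$ has the order of the largest possible value of $\Delta$.

The constants $c,C>0$, and those implied by $\asymp$, may depend on the family and on $\alpha,\beta$. Statements about $\rho_n$ are for large $n$.

### 2.1. Graphs with absent edges

Let $W\subset\{0\}\cup[1,\infty)$ be a finite set containing 0 and 1. Weight 0 represents an absent edge. Consider
$$Q_\theta(a)=\frac{\nu_a\theta^a}{Z(\theta)}\quad(a\in W),\qquad Z(\theta)=\sum_{a\in W}\nu_a\theta^a, \tag{1}$$
where $\nu_a>0$, $\nu_0=\nu_1=1$ and $0^0=1$. After rescaling, every nondegenerate natural exponential family on a finite set with minimum 0 has this form.

The means range over $[0,\delta]$, where $\delta=\delta_n\in(0,\bar\delta]$ and $\bar\delta<\max W$ is fixed. Thus $\Theta=[0,\zeta]$ with $\mu(\zeta)=\delta$. Constants may depend on $\bar\delta$, but not on $\delta$. Define
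$$s=\min\{a+b:\ a,b\in W\setminus\{0\},\ a+b\in W\}\in[2,\infty].$$
So $s=\infty$ exactly when the positive weights form a *sum-free* set.

For $s<\infty$, set
$$\omega=\sum_{a+b=s,\ ab>0}\nu_a\nu_b,\qquad p=\frac{2\nu_s}{2\nu_s+\omega},\qquad K=p\omega=2(1-p)\nu_s,$$
where the sum is over ordered pairs in $W$. The test uses two counts,
$$M=\#\{e:X_e+Y_e=s\},\qquad U=\#\{e:X_e+Y_e=s,\ X_eY_e=0\}.$$
Among the node pairs of total weight $s$, the count $U$ records those joined in only one graph. The test $\phi_n$ rejects $H_0$ when
$$\sum_{k\ge U}\binom Mk p^k(1-p)^{M-k}\le\alpha .$$
It does not use $\delta$.

**Theorem 2.1.** *Assume (1) with $s<\infty$. Under $H_0$, the conditional law of $U$ given $M$ is $\mathrm{Bin}(M,p)$, so $\phi_n$ has level $\alpha$ for every $n$. If $\mu_1\ne\mu_2$, its power is at least $1-C/\lambda_n^2$, where*
$$\lambda_n=\frac{\sum_e(\mu_{1,e}-\mu_{2,e})^2(\mu_{1,e}+\mu_{2,e})^{s-2}}{\sqrt{\sum_e(\mu_{1,e}+\mu_{2,e})^s}} .$$

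The test discards all node pairs whose total weight differs from $s$. The next two theorems show that it is nevertheless optimal.

**Theorem 2.2.** *Assume (1). Then*
$$\rho_n\asymp\min\{n^2\delta^2,\ n^{2-2/s}\delta\}.$$
*In particular, for fixed $\delta$ the problem is unsolvable if and only if the positive weights are sum-free.*

For the sharp constant, let $\Phi$ be the standard normal distribution function and put
$$v_n=\max_{0\le\theta\le\zeta}\frac{\theta^s}{Z(\theta)^2},\qquad c_s=\frac{(s-1)^{s-1}}{(s-2)^{s-2}}.$$
If $\delta\to0$, then $v_n\sim\delta^s$.

**Theorem 2.3.** *Assume (1) with $s<\infty$ and $N\delta^s\to\infty$. If $s=2$, assume also that $\delta\to0$. Let $r_n>0$ satisfy*
$$\frac{c_sKNr_n^s}{4v_n}\to\Lambda^2,\qquad 0<\Lambda<\infty .$$
*Then both $\beta_n(Nr_n)$ and $\inf_{\Delta>Nr_n}\mathbb E\phi_n$ converge to $\Phi\big(\Lambda-\Phi^{-1}(1-\alpha)\big)$.*

By Theorem 2.2, the condition $N\delta^s\to\infty$ is equivalent to $\rho_n=o(n^2\delta^2)$. We do not determine the constant for $s=2$ with $\delta$ fixed.

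**Remark 1.** With $m$ graphs per population from (1), the two summed graphs are sufficient. They again follow a model of the form (1), with weight set $W+\dots+W$. For $m\ge2$ this set contains 1 and 2, so $s=2$. For fixed $m$, Theorem 2.2 therefore contains both rates of [7, Theorem 4.1]. The jump between $m=1$ and $m=2$ occurs because $\{1\}$ is sum-free and $\{1,2\}$ is not.

### 2.2. Exponential families away from the boundary

Now let
$$Q_\theta(dx)=e^{\theta t(x)-\psi(\theta)}\nu(dx), \tag{2}$$
where $\Theta$ is fixed and lies in the interior of $\{\psi<\infty\}$. Assume that $\mu$ is continuously differentiable with $\mu'\neq0$ on $\Theta$. The weights may be continuous or unbounded.

For one node pair, write $S=t(X)+t(Y)$ and $D=t(X)-t(Y)$. Call the family *Sidon* if $|D|$ is almost surely a function of $S$. This property does not depend on the parameters. When $t(X)$ is discrete, it says that the atoms form a Sidon set, that is, $a+b=a'+b'$ implies $\{a,b\}=\{a',b'\}$.

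**Theorem 2.4.** *Assume (2).*

*(a) If the family is not Sidon, then $\rho_n\asymp n$.*

*(b) If the family is Sidon, then $\rho_n/n\to\infty$. Moreover, $\rho_n\asymp n^2$ if $t(X)$ has finite support, and $\rho_n=o(n^2)$ if the support of $t(X)$ has a finite accumulation point.*

For bounded $t$, this is a trichotomy. We do not determine the exact order in the intermediate case.

### 2.3. General families on a finite weight set

Let $W$ be any finite set of weights, and let $q_\theta\in\mathbb R^W$ be the probability vector of $Q_\theta$. Assume that $q_\theta$ is real analytic in a neighborhood of the fixed interval $\Theta$, and that no coordinate vanishes identically.

The role of additive relations is now played by the quadrics that contain the curve $\theta\mapsto q_\theta$:
$$\mathcal K=\{h\in\mathbb R^{W\times W}:\ h=h^{\top},\ q_\theta^{\top}hq_\theta=0\text{ for all }\theta\in\Theta\}.$$
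Let $\Pi$ be the orthogonal projection onto $\mathcal K$. For a probability measure $\gamma$ on $\Theta^2$, in this or any other family, write
$$P_\gamma=\int Q_\theta\otimes Q_{\theta'}\,d\gamma,\qquad d(\gamma)=\int(\mu(\theta)-\mu(\theta'))^2d\gamma .$$
Viewing $P_\gamma$ as a matrix, define
$$g(r)=\min\{\|\Pi P_\gamma\|_F:\ d(\gamma)\ge r\}.$$

**Theorem 2.5.** *Either $g(r)\asymp r^{s/2}$ as $r\downarrow0$ for a rational $s\ge2$, or $g$ vanishes near 0, in which case we put $s=\infty$. In both cases*
$$\rho_n\asymp n^{2-2/s}.$$
*Every rational exponent in $[1,2]$ occurs for some such family.*

**Remark 2.** This range of exponents is specific to $m=1$. For $m=2$, the numerator of the statistic in [16] has mean $\Delta$ and variance $O(N)$. It therefore detects a separation of order $n$ in every bounded family.

**Remark 3.** Unlike the test in [16], our tests use the family, and for $m=1$ this cannot be avoided. Draw all $\theta_e,\theta'_e$ independently from a nondegenerate prior $\pi$. Then $\Delta\asymp n^2$ with high probability. Yet the weights are i.i.d. with law $\int Q_\theta\,d\pi$, which is a null model for another family.

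## 3. Examples and Thresholding

### 3.1. Examples

The table gives the order of $\rho_n$ in model (1), by Theorems 2.2 and 2.4. The orders do not depend on $\nu$.

| $W$ | $s$ | Means in $[0,\delta]$, $\delta$ fixed | Means in a compact subinterval of $(0,\max W)$ |
|---|---|---|---|
| $\{0,1\}$ | $\infty$ | $n^2$ | $n^2$ |
| $\{0,1,2\}$ | $2$ | $n$ | $n$ |
| $\{0,1,3\}$ | $\infty$ | $n^2$ | $n^2$ |
| $\{0,1,3,4\}$ | $4$ | $n^{3/2}$ | $n$ |
| $\{0,1,3,5\}$ | $\infty$ | $n^2$ | $n$ |
| $\{0,1,3,6\}$ | $6$ | $n^{5/3}$ | $n$ |

For $W=\{0,1,3,4\}$ and $\nu\equiv1$, we have $p=1/2$. Then $\phi_n$ is a sign test comparing the number of node pairs with weights $\{0,4\}$ to the number with weights $\{1,3\}$.

The families $\mathrm{Beta}(a+\theta,b+\theta)$ with $a\neq b$, simulated in [16], have the form (2) with $t(x)=\log\{x(1-x)\}$. Since $(S,D)$ has a joint density, they are not Sidon, and one pair of graphs already gives the rate $n$. A family with $t(x)=x$ and atoms $3^{-k}$, $k\ge0$, falls in the intermediate case of Theorem 2.4.

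### 3.2. Thresholding

It is observed in [16] that converting weights to binary edges can lose information. For one pair of graphs, we can quantify the loss for any number of levels.

Let the original weight be $\theta+\varepsilon$, with $\theta$ in a fixed compact interval. Fix thresholds $\tau_1<\dots<\tau_k$, and record only the number of thresholds that the weight exceeds. For the two error laws below, the recorded mean has positive derivative in $\theta$. Hence $\Delta\asymp\sum_e(\theta_e-\theta_e')^2$ both before and after thresholding.

**Corollary 3.1.** *(a) Let $\varepsilon$ be standard normal. Then $\rho_n\asymp n$ for the original weights, but $\rho_n\asymp n^2$ for the recorded weights, for every $k$ and every choice of thresholds.*

*(b) Let $\varepsilon$ be standard logistic and $k\ge2$. Then $\rho_n\asymp n$ for the recorded weights.*

## 4. Proof of Main Results

All lower bounds use the following standard reduction.

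**Lemma 4.1.** *Let $\gamma_0,\gamma_1$ be probability measures on $\Theta^2$, with $\gamma_0$ supported on the diagonal. Put $P_i=P_{\gamma_i}$ and $r=d(\gamma_1)>0$. Suppose $(\mu(\theta)-\mu(\theta'))^2\le R$ on the support of $\gamma_1$. Let $\beta^*$ be the power of the most powerful level $\alpha$ test of $P_0^{\otimes N}$ against $P_1^{\otimes N}$. Then for $0<\eta<1$,*
$$\beta_n((1-\eta)Nr)\le\beta^*+\frac{R}{\eta^2Nr}.$$
*In particular, there is $c_0=c_0(\alpha,\beta)>0$ such that, if $N\chi^2(P_1\|P_0)\le c_0$ and $R=o(Nr)$, then $\rho_n\ge Nr/2$ for large $n$.*

*Proof.* Draw the pairs $(\theta_e,\theta_e')$ independently from $\gamma_i$. The data then have law $P_i^{\otimes N}$. A test of level $\alpha$ on $H_0$ has level $\alpha$ under $P_0^{\otimes N}$, so its average power under $\gamma_1$ is at most $\beta^*$. Under $\gamma_1$, the variable $\Delta$ has mean $Nr$ and variance at most $NRr$. Chebyshev's inequality gives the first claim. The second follows from $\beta^*\le\alpha+\frac12(e^{N\chi^2}-1)^{1/2}$ and the monotonicity of $\beta_n$. ∎

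In model (1), all positive weights are at least 1, so $\mu$ is continuously differentiable on $[0,\infty)$. We have $\mu'(0)=1$, and $\mu'(\theta)=\mathrm{Var}_\theta(X)/\theta>0$ for $\theta>0$. Hence, uniformly on $[0,\zeta]$,
$$|\mu(\theta)-\mu(\theta')|\asymp|\theta-\theta'|,\qquad Z(\theta)\asymp1,\qquad\zeta\asymp\delta,\qquad v_n\asymp\zeta^s. \tag{3}$$
In the first two relations, the ratio of the two sides tends to 1 as $\theta,\theta'\to0$.

### Proof of Theorem 2.1

Suppose $\theta_e=\theta_e'=\theta$. A pair $(a,b)$ with $a+b=s$ has probability $\nu_a\nu_b\theta^s/Z(\theta)^2$. Given $X_e+Y_e=s$, the event $X_eY_e=0$ therefore has probability $p$. The first claim follows by independence.

Now let
$$h_e=\mathbf 1\{X_e+Y_e=s\}\big(\mathbf 1\{X_eY_e=0\}-p\big),\qquad T=\sum_eh_e=U-pM,$$
and put $A_n=\mathbb ET$ and $B_n=\mathbb EM$. Consider a node pair with parameters $\theta,\theta'$. Since $(1-p)\nu_s=p\omega/2$,
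$$\mathbb Eh_e=\frac p2\sum_{a+b=s,\ ab>0}\nu_a\nu_b\frac{(\theta^a-\theta'^a)(\theta^b-\theta'^b)}{Z(\theta)Z(\theta')}\ \ge\ \frac K2\,\frac{(\theta-\theta')^2\max(\theta,\theta')^{s-2}}{Z(\theta)Z(\theta')}. \tag{4}$$
The inequality uses $\theta^a-\theta'^a\ge\theta^{a-1}(\theta-\theta')$ for $\theta\ge\theta'$ and $a\ge1$. Also $\mathrm{Var}(T)\le B_n\le C\sum_e(\theta_e+\theta'_e)^s$. By (3), $A_n/\sqrt{B_n}\ge c\lambda_n$.

By Hoeffding's inequality for the binomial tail, $\phi_n$ rejects whenever $T\ge A_n/2$ and $M\le A_n^2/(2\log(1/\alpha))$. The inequalities of Chebyshev and Markov now give
$$1-\mathbb E\phi_n\le\big(4+2\log(1/\alpha)\big)B_n/A_n^2\le C/\lambda_n^2. \tag{5}$$
∎

### Proof of Theorem 2.2

*Upper bound.* Trivially $\rho_n\le N\delta^2$. If $s<\infty$, Jensen's inequality gives
$$\lambda_n\ge\frac{\sum_e|\mu_{1,e}-\mu_{2,e}|^s}{\sqrt{N(2\delta)^s}}\ge\sqrt N\Big(\frac{\Delta}{2N\delta}\Big)^{s/2}.$$
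Theorem 2.1 then yields $\rho_n\le CN^{1-1/s}\delta$.

*Lower bound.* We construct a null mixture and an alternative mixture that agree on all pairs of total weight below $s$. Fix $\epsilon\in(0,1)$ and let $w\in(0,\zeta]$. Let $\theta_*$ attain the maximum defining $v_n$, with $\theta_*=\zeta$ if $s=\infty$. By (3), $\theta_*\asymp\zeta$.

Let $\Sigma=W+W$. Put $f(0)=0$ and
$$f(\sigma)=\frac{\nu_\sigma}{\sum_{a+b=\sigma}\nu_a\nu_b}\qquad(\sigma\in\Sigma,\ \sigma>0),$$
where $\nu_\sigma=0$ for $\sigma\notin W$. The Vandermonde matrix $(2^{-j\sigma})$, with $0\le j<|\Sigma|$ and $\sigma\in\Sigma$, is invertible. So there is a signed measure $\xi=\xi^+-\xi^-$ on the points $2^{-j}\zeta$ such that
$$\int\theta^\sigma d\xi=f(\sigma)w^\sigma\qquad(\sigma\in\Sigma).$$
Its total variation is at most $C\max_\sigma f(\sigma)(w/\zeta)^\sigma\le Cw/\zeta$.

Write $\tilde Q_\theta=Z(\theta)Q_\theta$, and define positive measures on $W^2$ by
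$$\begin{aligned}
\tilde P_0&=(1-\epsilon)Q_{\theta_*}^{\otimes2}+\epsilon\Big[\tilde Q_0^{\otimes2}+\int\tilde Q_\theta^{\otimes2}d\xi^+\Big],\\
\tilde P_1&=(1-\epsilon)Q_{\theta_*}^{\otimes2}+\epsilon\Big[\frac{\tilde Q_0\otimes\tilde Q_w+\tilde Q_w\otimes\tilde Q_0}2+\int\tilde Q_\theta^{\otimes2}d\xi^-\Big].
\end{aligned}$$
They agree at $(0,0)$. At every other pair,
$$(\tilde P_1-\tilde P_0)(a,b)=\epsilon\,\nu_a\nu_b\,w^{a+b}\Big(\tfrac12\mathbf 1\{ab=0\}-f(a+b)\Big). \tag{6}$$

By the definition of $f$, the right side of (6) sums to zero over each set $\{a+b=\sigma\}$. So the two measures have a common total mass $\kappa\in[1,1+Cw/\zeta]$. The laws $P_i=\tilde P_i/\kappa$ have the form required in Lemma 4.1, with
$$R=\mu(w)^2,\qquad r=\epsilon Z(w)\mu(w)^2/\kappa. \tag{7}$$

Next, (6) vanishes when $0<a+b<s$. Indeed, if $a+b\in W$, then the definition of $s$ forces $ab=0$ and $f(a+b)=1/2$. If $a+b\notin W$, then $ab>0$ and $f(a+b)=0$.

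The first term of $\tilde P_0$ gives $\tilde P_0(a,b)\ge c\zeta^{a+b}$. Hence, with constants depending on $\epsilon$,
$$\chi^2(P_1\|P_0)\le C\sum_{\sigma\in\Sigma,\ \sigma\ge s}(w^2/\zeta)^\sigma. \tag{8}$$

Take $\epsilon=1/2$. If $s=\infty$, the sum in (8) is empty, and we take $w=\zeta$. Otherwise take $w^2=\min\{\zeta^2,c\zeta N^{-1/s}\}$, with $c$ so small that $N\chi^2\le c_0$. In both cases $R\asymp r\asymp w^2$, and Lemma 4.1 gives $\rho_n\ge cNw^2$. ∎

### Proof of Theorem 2.3

The hypotheses give $r_n\asymp\zeta N^{-1/s}$, so $r_n/\zeta\to0$ and $r_n/\zeta^2\to0$. We also use
$$\sup_{0<\epsilon<1}\epsilon^{s-2}(1-\epsilon)=1/c_s. \tag{9}$$

*Upper bound on the minimax power.* Fix $\epsilon\in(0,1)$ and $\eta\in(0,1/2)$. Use the preceding construction with $w^2=r_n/\{\epsilon(1-2\eta)\}$. Then $w/\zeta\to0$ and $\kappa\to1$. By (7), $(1-\eta)r\ge r_n$ for large $n$.

For $a+b=s$, we have $\tilde P_0(a,b)\sim(1-\epsilon)\nu_a\nu_bv_n$, because $\int\theta^sd\xi^+=o(\zeta^s)$. Moreover $f(s)=p/2$ and
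$$\sum_{a+b=s}\nu_a\nu_b\big(\mathbf 1\{ab=0\}-p\big)^2=K .$$
As in (8), the pairs with $a+b>s$ contribute $o(1/N)$ to $\chi^2$. Therefore (6) gives
$$N\chi^2(P_1\|P_0)=\frac{NK\epsilon^2w^{2s}}{4(1-\epsilon)v_n}+o(1)\ \longrightarrow\ \Lambda_1^2:=\frac{\Lambda^2}{c_s\,\epsilon^{s-2}(1-\epsilon)(1-2\eta)^s}.$$

Also $\max|P_1/P_0-1|\le C(w/\zeta)^s\to0$. By a second-order expansion of the logarithm and the Lindeberg theorem, the log likelihood ratio of $P_1^{\otimes N}$ to $P_0^{\otimes N}$ is asymptotically normal under $P_0^{\otimes N}$, with mean $-\Lambda_1^2/2$ and variance $\Lambda_1^2$. Le Cam's third lemma and the Neyman–Pearson lemma give $\beta^*\to\Phi(\Lambda_1-\Phi^{-1}(1-\alpha))$.

Apply Lemma 4.1, let $\eta\downarrow0$, and optimize over $\epsilon$ using (9). This yields
$$\limsup_n\beta_n(Nr_n)\le\Phi\big(\Lambda-\Phi^{-1}(1-\alpha)\big).$$

*Power of $\phi_n$.* Take any sequence of alternatives with $\Delta>Nr_n$. By (5), the power tends to 1 along any subsequence on which $A_n/\sqrt{B_n}\to\infty$. So we may assume $A_n=O(\sqrt{B_n})$.

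By (4) and Jensen's inequality, $A_n\ge cNr_n^{s/2}\asymp\sqrt{N\zeta^s}$. Since $B_n\le CN\zeta^s$, it follows that
$$B_n\asymp Nv_n\to\infty,\qquad A_n\asymp Nr_n^{s/2}=o(B_n). \tag{10}$$

We have $h_e^2=p(1-p)\mathbf 1\{X_e+Y_e=s\}+(1-2p)h_e$ and $0\le\mathbb Eh_e\le1$. Hence $\mathrm{Var}(T)=p(1-p)B_n+O(A_n)$. The $h_e$ are bounded and independent, so $T$ is asymptotically normal. Also $M/B_n\to1$ in probability. As $M\to\infty$, the critical value of $U$ is $pM+(\Phi^{-1}(1-\alpha)+o(1))\sqrt{p(1-p)M}$. Consequently
$$\mathbb E\phi_n=\Phi\Big(\frac{A_n}{\sqrt{p(1-p)B_n}}-\Phi^{-1}(1-\alpha)\Big)+o(1).$$
It remains to show that $\liminf A_n^2/\{p(1-p)B_n\}\ge\Lambda^2$.

Since $\mathbb Eh_e\ge0$,
$$p\,\mathbb P(X_e+Y_e=s)\le\frac{\nu_s(\theta_e^s+\theta_e'^s)}{Z(\theta_e)Z(\theta_e')}.$$
Write $\theta_e^s+\theta_e'^s=2(\theta_e\theta_e')^{s/2}+(\theta_e^{s/2}-\theta_e'^{s/2})^2$. By the mean value theorem and (4), the last square is at most $C\,\mathbb Eh_e$. Thus
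$$p(1-p)B_n\le K\sum_e\frac{(\theta_e\theta_e')^{s/2}}{Z(\theta_e)Z(\theta_e')}+o(Nv_n), \tag{11}$$
and each summand is at most $v_n$.

If $s=2$ and $\delta\to0$, then (4) gives $A_n\ge(1-o(1))KNr_n/2$. Together with (11) and $c_2=1$, this proves the claim.

Let $s>2$. Choose $\tau\to0$ with $\sqrt{r_n}=o(\tau)$ and $\tau=o(\zeta)$. Call $e$ *low* if $\max(\theta_e,\theta'_e)\le\tau$, and let $\epsilon_n$ be the fraction of low pairs. By (4) and (10), the other pairs contribute at most $CA_n/\tau^{s-2}=o(Nr_n)$ to $\Delta$. Hence
$$\sum_{e\text{ low}}(\theta_e-\theta_e')^2\ge(1-o(1))Nr_n .$$
Applying (4) and Jensen's inequality to the low pairs gives
$$A_n\ge(1-o(1))\,\tfrac K2\,N\epsilon_n^{1-s/2}r_n^{s/2}.$$
In (11), each low summand is at most $\tau^s=o(v_n)$. So $p(1-p)B_n\le KNv_n(1-\epsilon_n+o(1))$. By (9),
$$\frac{A_n^2}{p(1-p)B_n}\ge\frac{KNr_n^s}{4v_n}\cdot\frac{1-o(1)}{\epsilon_n^{s-2}(1-\epsilon_n)+o(1)}\ge\Lambda^2-o(1).$$
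Since $\phi_n$ has level $\alpha$, the two bounds prove both limits. ∎

### Proof of Theorem 2.4

*Upper bound in (a).* Write $\mathbb E_\theta$ for expectation when both parameters equal $\theta$. The conditional law of $D$ given $S$ is then free of $\theta$. Let $D'$ be a fresh draw from this conditional law, and set
$$h=\mathbb E\big[\operatorname{sgn}(|D|-|D'|)\mid X,Y\big].$$
This is a known function of $(S,|D|)$, with $|h|\le1$ and $\mathbb E_\theta h=0$.

The law with parameters $(\theta+u,\theta-u)$ has density $e^{uD}/\mathbb E_\theta e^{uD}$ relative to the law with parameters $(\theta,\theta)$. The normalizer equals $e^{\psi(\theta+u)+\psi(\theta-u)-2\psi(\theta)}\le C$. Under $\mathbb E_\theta$, the pair $(S,D)$ has the same law as $(S,-D)$, and $D,D'$ are exchangeable. Hence
$$\mathbb E_\theta[he^{uD}]=\mathbb E_\theta[h\cosh uD]=\tfrac12\mathbb E_\theta|\cosh uD-\cosh uD'|\ge\tfrac{u^2}4\,\mathbb E_\theta|D^2-D'^2|.$$

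If the family is not Sidon, the last expectation is positive. By Fatou's lemma it is lower semicontinuous in $\theta$, so it is bounded away from zero on $\Theta$. Thus $\sum_eh(X_e,Y_e)$ has mean zero under $H_0$, mean at least $c\Delta$ in general, and variance at most $N$. Rejecting when it exceeds $\sqrt{N/\alpha}$ gives $\rho_n\le Cn$.

*Lower bounds.* After shifting the parameter, assume that 0 is interior to $\Theta$ and $\nu=Q_0$. Take densities, expectations and $L^2$ norms relative to $Q_0^{\otimes2}$.

The density of $Q_\theta^{\otimes2}$ is $L_\theta=e^{\theta S-2\psi(\theta)}$. It lies in $L^2$ for $\theta$ in some open interval $I\subset\Theta$ containing 0. The equal mixture of the parameter pairs $(u,-u)$ and $(-u,u)$ has density
$$F_u=\frac{\cosh uD}{\mathbb E\cosh uD}=1+u^2\ell+o(u^2)\quad\text{in }L^2,\qquad \ell=\tfrac12(D^2-\mathbb ED^2).$$

Fix $\theta_1,\dots,\theta_J\in I$ and reals $b_j$ with $\sum_jb_j=0$. For small $u$, let $P_0$ and $P_1$ have the respective densities
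$$\frac12+\frac12\sum_j\Big(\frac1J+u^2b_j\Big)L_{\theta_j},\qquad \frac12F_u+\frac1{2J}\sum_jL_{\theta_j}.$$
They have the form required in Lemma 4.1, with $R=2r=(\mu(u)-\mu(-u))^2\asymp u^2$. The first density is at least $1/2$, so
$$\chi^2(P_1\|P_0)\le\frac{u^4}2\Big(\Big\|\ell-\sum_jb_jL_{\theta_j}\Big\|_2^2+o(1)\Big). \tag{12}$$
Taking all $b_j=0$ and $u^2=c/\sqrt N$ gives $\rho_n\ge cn$. This completes (a).

Now suppose the family is Sidon, so that $\ell$ is a function of $S$. By uniqueness of Laplace transforms, the $L_\theta$ with $\theta\in I$ span a dense subspace of the square-integrable functions of $S$. Since $\mathbb E\ell=0$ and $L_0=1$, the approximants to $\ell$ can be centered, which makes $\sum_jb_j=0$. So the norm in (12) can be made arbitrarily small. For any fixed $x>0$, we can therefore take $u^2=x/\sqrt N$ and still have $N\chi^2\le c_0$ eventually. Hence $\rho_n/n\to\infty$.

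Suppose in addition that $t(X)$ has finite support. Then the $L_\theta$ span all functions of $S$. For a fixed small $u\ne0$, write $F_u=\sum_jb_jL_{\theta_j}$, so that
$$F_u+\sum_jb_j^-L_{\theta_j}=\sum_jb_j^+L_{\theta_j}.$$
Normalizing both sides gives $P_1=P_0$ with a fixed $r>0$. Hence $\rho_n\asymp n^2$.

*Supports with an accumulation point.* We claim that the functions $\theta\mapsto\int f\,dQ_\theta$, with $f$ bounded, are dense in $C(\Theta)$. Suppose a finite signed measure $\xi$ annihilates them. Then the entire function $y\mapsto\int e^{\theta y-\psi(\theta)}d\xi(\theta)$ vanishes on the support of $t(X)$. It therefore vanishes identically, and $\xi=0$. The claim follows from the Hahn–Banach theorem.

Given $\eta>0$, choose bounded $f_1,f_2$ whose means approximate $\mu$ and $\mu^2$ uniformly. If the approximation is close enough, the statistic
$$\sum_e\big\{f_2(X_e)+f_2(Y_e)-2f_1(X_e)f_1(Y_e)\big\}$$
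has mean within $\eta N$ of $\Delta$ and variance $O(N)$. Rejecting above $3\eta N/2$ shows that $\rho_n\le3\eta N$ for large $n$. ∎

### Proof of Theorem 2.5

*The exponent.* We use the following result of van den Dries [15]. Suppose a function on $(0,r_0)$ is first-order definable over the real field from analytic functions restricted to compact boxes. Then it either vanishes near 0, or is asymptotic to $cr^\iota$ as $r\downarrow0$, with $c\neq0$ and $\iota$ rational.

By Carathéodory's theorem, the minimum defining $g$ may be taken over measures with at most $|W|^2+2$ atoms. So $g$ is definable in this sense. Placing mass proportional to $r$ on one fixed off-diagonal pair, and the rest on the diagonal, shows that $g(r)\le Cr$. Thus $s=2\iota\ge2$ whenever $g$ does not vanish near 0.

*Upper bound.* Let $\hat P$ be the matrix of relative frequencies of the pairs $(X_e,Y_e)$. Let $\gamma$ be the empirical law of the pairs $(\theta_e,\theta'_e)$. Then $\mathbb E\hat P=P_\gamma$ and $\mathbb E\|\hat P-P_\gamma\|_F^2\le1/N$.

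Under $H_0$ we have $\Pi P_\gamma=0$, and in general $\|\Pi P_\gamma\|_F\ge g(\Delta/N)$. The test that rejects when $\|\Pi\hat P\|_F>(\alpha N)^{-1/2}$ therefore has level $\alpha$. Its power is at least $\beta$ once $g(\Delta/N)\ge CN^{-1/2}$. As $g$ is nondecreasing, $\rho_n\le CN^{1-1/s}$. For $s=\infty$ this bound is trivial.

*Lower bound.* The symmetric matrices orthogonal to $\mathcal K$ form the span of the matrices $q_\theta q_\theta^\top$. Choose a basis $E_j=q_{\theta_j}q_{\theta_j}^\top$ of this span such that $E_1$ has positive entries. This is possible because each coordinate of $q_\theta$ has finitely many zeros in $\Theta$.

Let $\gamma$ attain $g(r)$. Symmetrizing $\gamma$ changes neither $d(\gamma)$ nor $\Pi P_\gamma$, so assume that $P_\gamma$ is symmetric. Then $P_\gamma-\Pi P_\gamma=\sum_jb_jE_j$, where $|b_j|\le C_1$ and $C_1$ does not depend on $\gamma$. Set
$$\tilde P_0=\sum_j(C_1+1+b_j)E_j,\qquad\tilde P_1=P_\gamma+(C_1+1)\sum_jE_j .$$

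These positive measures differ by $\Pi P_\gamma$. Their masses lie in $[1,C]$, and the entries of $\tilde P_0$ are bounded away from zero. After normalization they have the form required in Lemma 4.1, with $d(\gamma_1)\ge cr$, $R\le C$ and $\chi^2\le Cg(r)^2$. Taking $r=cN^{-1/s}$ with $c$ small gives $\rho_n\ge c'N^{1-1/s}$.

*All exponents occur.* Given a rational $s\ge2$, use model (1) with fixed $\delta$. Take $W=\{0,1,s-1,s\}$ if $s\ne3$, and $W=\{0,1,3/2,3\}$ if $s=3$. In each case the smallest weight that is a sum of two positive weights is $s$. Substituting $\theta=x^k$, where $k$ is a common denominator of the weights, makes the family analytic in $x$. Theorem 2.2 gives $\rho_n\asymp n^{2-2/s}$. The set $W=\{0,1\}$ gives the exponent 2. ∎

### Proof of Corollary 3.1

(a) The original weights are covered by Theorem 2.4(a). For the recorded weights, Theorem 2.5 reduces the claim to $\mathcal K=\{0\}$.

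Regard $h\in\mathcal K$ as a function of the two original weights:
$$h(x,y)=b_0+\sum_ib_i\big(\mathbf 1\{x\le\tau_i\}+\mathbf 1\{y\le\tau_i\}\big)+\sum_{i,j}b_{ij}\mathbf 1\{x\le\tau_i,\ y\le\tau_j\},\qquad b_{ij}=b_{ji}.$$
When both parameters equal $\theta$, the half-sum of the original weights is $\mathcal N(\theta,1/2)$. It is independent of the half-difference $V\sim\mathcal N(0,1/2)$. By completeness of the normal location family, the continuous function $H(u)=\mathbb Eh(u+V,u-V)$ vanishes identically.

Put $m_{ij}=(\tau_i+\tau_j)/2$ and $d_{ij}=|\tau_i-\tau_j|/2$. The coefficient of $b_{ij}$ in $H(u)$ is $\mathbb P(u-\tau_j\le V\le\tau_i-u)$. It is zero for $u\ge m_{ij}$. For $u\le m_{ij}$ it equals $J_{d_{ij}}(m_{ij}-u)$, where
$$J_d(y)=\frac1{\sqrt\pi}\int_{d-y}^{d+y}e^{-x^2}dx,\qquad J_d'(y)=\frac2{\sqrt\pi}e^{-d^2-y^2}\cosh(2dy).$$

The points $m_{ij}$ divide the line into intervals. On each interval, $H$ agrees with an entire function, which must vanish identically. Subtracting the two entire functions on either side of a point $m$ gives
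$$\sum_{i,j:\ m_{ij}=m}b_{ij}J_{d_{ij}}\equiv0 .$$
The functions $\cosh(2dy)$ with distinct $d\ge0$ are linearly independent, and $(m_{ij},d_{ij})$ determines $\{i,j\}$. So every $b_{ij}$ is zero. Differentiating what remains of $H$ gives $\sum_ib_ie^{-(u-\tau_i)^2}\equiv0$. Hence every $b_i$ is zero, and then $b_0=0$.

(b) Put $z=e^\theta$ and $G(z)=(e^{\tau_1}+z)(e^{\tau_2}+z)$. The probability of not exceeding $\tau_i$ is $e^{\tau_i}/(e^{\tau_i}+z)$. For $i=1,2$, these probabilities and the constant 1 are linearly independent. They therefore span the three-dimensional space generated by $z^j/G(z)$, $j=0,1,2$.

So there are functions $f_j$ of the recorded weight with mean $z^j/G(z)$. The symmetric kernel
$$h=f_2\otimes f_0+f_0\otimes f_2-2f_1\otimes f_1$$
has mean
$$\frac{(z-z')^2}{G(z)G(z')}\ge c\,(\mu(\theta)-\mu(\theta'))^2 .$$
Thus $h\in\mathcal K$ and $g(r)\ge cr$. Theorem 2.5 applies with $s=2$. ∎
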